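# Sparse Signomial Classification under Translation of the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signomial classifiers need positive inputs, so the data are translated before training. In this paper we determine which decision boundaries remain signomial after a translation, and at what cost in terms. Suppose that a hypersurface lies in the zero sets of a $k$-term signomial in $x$ and an $l$-term signomial in $x+t$, where no coordinate of $t$ is zero. We prove that it is either algebraic of degree at most $(k+l)^{7(k+l)^4}$, whatever the dimension, exponents and coefficients, or a level set of $x^{\lambda p}(x+t)^{\mu q}$ with small integer vectors $p,q$. For a fixed real boundary and almost every positive $t$, the least possible $l$ is the size of the smallest downward closed set of monomials that supports a polynomial equation of the boundary. With $n\ge2$ variables and exponents in $[-1,1]$ of denominator $T\ge 2$, almost every translation turns a certain $(n+1)$-term classifier into one that needs $(T^n-T^{n-1}+1)^n$ terms. This is the worst case up to a factor $4^n$. The lower bounds are witnessed by finite data sets, chosen near the boundary, that must be separated exactly.

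## 1 Introduction

A *signomial* is a linear combination of monomials with real exponents. Lee, Kim and Jeong [11] built on it a learning method, sparse signomial classification and regression (SSCR), whose attraction is that its output is a short formula in the input variables. The method has been extended to several classes [7], and signomials have recently returned as explainable classifiers [13].

Real powers require positive arguments, so these methods first move the data. In [11] the data are translated, and the step is regarded as involving no loss of generality; the experiments add 1 to every coordinate. In [13] the data are mapped affinely into a positive box. A translation certainly does not affect whether a finite data set can be separated. It is not clear, however, what it does to the number of terms, which is the quantity these methods try to keep small.

For polynomials, the effect of a translation on sparsity has been studied in computer algebra. Lakshman and Saunders [9] showed that a univariate polynomial with $k$ terms about one origin and $l$ terms about another has degree at most $k+l-2$. Bläser, Dutta, Dutta and Jindal [2] recently bounded by $kl$ the degree in the translated variables in the multivariate case. These results concern one function written in two ways. A classifier is determined by its signs, so after the translation it may be replaced by any function with the same boundary: a multiple of it, or a signomial with unrelated exponents.

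The purpose of this paper is to find out when such a replacement exists and how many terms it needs. We classify the surviving boundaries for every translation that moves all coordinates, and we give an exact count for almost every translation. To our knowledge the question has not been considered before.

Section 2 states the results and relates them to earlier work. Section 3 proves the classification. Section 4 counts terms, first on the boundary and then on finite data sets. Section 5 contains concluding remarks.

## 2 An Overview of the Results

Throughout, $n\ge2$. A signomial with $k\ge1$ terms is a function $f(x)=\sum_{i=1}^k w_ix^{\alpha_i}$ with nonzero coefficients and distinct exponents $\alpha_i\in\mathbb R^n$. An intercept counts as a term.

A *boundary patch* of $f$ is a nonempty connected set $H=\{x\in U:f(x)=0\}$ on which $\nabla f\neq0$. Here $U$ is a bounded open box whose closure lies in the open positive orthant $\mathbb R^n_{++}$. We call $H$ *algebraic* if a nonzero polynomial vanishes on it. For $t\in\mathbb R^n_{++}$, define

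$$s(H,t)=\min\{l:\ \text{some $l$-term signomial $g$ satisfies } g(x+t)=0\text{ on }H\},$$

with $\min\emptyset=\infty$. The exponents of $g$ are unrestricted. By analyticity, shrinking $H$ does not change $s(H,t)$.

### 2.1 Boundaries That Survive a Translation

Algebraic boundaries survive every translation. They are not the only survivors. For any real $\lambda\ne0$, the curve $x_2=(x_1+1)^\lambda$ has three terms both in $x$ and in $y=x+(1,1)$, because it can be written as

$$x_2^{1/\lambda}-x_1-1=0\qquad\text{or}\qquad y_2-1-y_1^\lambda=0 .$$

Our first theorem says that this is essentially the only other mechanism. We state it over $\mathbb C$.

**Theorem 1** *Let $t\in\mathbb C^n$ have no zero coordinate. Let $\Omega\subset\mathbb C^n$ be a ball that misses the hyperplanes $x_j=0$ and $x_j=-t_j$, with branches of $\log x_j$ and $\log(x_j+t_j)$ fixed on it. Let $f,g$ be signomials with $k$ and $l$ terms, with complex coefficients and exponents allowed. Suppose that $f(x)=g(x+t)=0$ on a connected complex submanifold $H\subset\Omega$ of dimension $n-1$. Then at least one of the following holds.*

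*(a) A nonzero polynomial of degree at most $(k+l)^{7(k+l)^4}$ vanishes on $H$.*

*(b) The function $x^{\lambda p}(x+t)^{\mu q}$ is constant on $H$, for some $\lambda,\mu\in\mathbb C$ and $p,q\in\mathbb Z^n$ with $(\lambda p,\mu q)\ne0$, $\|p\|_\infty\le l-2$ and $\|q\|_\infty\le k-2$.*

**Corollary 1** *For a boundary patch $H$ and $t\in\mathbb R^n_{++}$, we have $s(H,t)<\infty$ if and only if $H$ is algebraic or some $x^{\lambda p}(x+t)^{\mu q}$ is constant on $H$, where $\lambda,\mu\in\mathbb R$, $p,q\in\mathbb Z^n$ and $(\lambda p,\mu q)\neq0$.*

For ordinary polynomials the second alternative can be removed.

**Corollary 2** *Let $f,g\in\mathbb C[x_1,\dots,x_n]$ have $k$ and $l$ terms, and let $t\in\mathbb C^n$ have no zero coordinate. Every irreducible common factor of $f(x)$ and $g(x+t)$ has degree at most $(k+l)^{7(k+l)^4}$ in each variable.*

### 2.2 The Number of Terms after a Translation

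A set $S\subset\mathbb Z_+^n$ is a *lower set* if $\gamma\in S$ and $0\le\gamma'\le\gamma$ imply $\gamma'\in S$. Let $\sigma(H)$ be the least size of a lower set that contains the exponents of a nonzero polynomial vanishing on $H$. Thus $\sigma(H)=\infty$ if $H$ is not algebraic, and otherwise $\sigma(H)$ exceeds the degree of $H$.

**Theorem 2** *For every boundary patch $H$ we have $s(H,t)\le\sigma(H)$ for all $t\in\mathbb R^n_{++}$, with equality for Lebesgue-almost every $t$.*

Rescaling the variables changes only the coefficients of a signomial. Hence equality also holds for the translation $(1,\dots,1)$ of [11], for almost every choice of measurement units.

**Corollary 3** *Let $T\ge2$ be an integer. If the exponents of $f$ lie in $[-1,1]^n\cap T^{-1}\mathbb Z^n$, then $s(H,t)\le(2T^n+1)^n$ for every patch $H$ and every $t\in\mathbb R^n_{++}$. For the patches of*

$$f(x)=x_1^{\theta}-\sum_{j=2}^nx_j^{-\theta}-1,\qquad\theta=1-1/T,\tag{1}$$

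*we have $s(H,t)=(T^n-T^{n-1}+1)^n$ for almost every $t$.*

With $T=100$, the function (1) is admissible for the parameters used in [11]. For $n=2$, its three terms become $9901^2=98{,}029{,}801$. Some simple classifiers are expensive under every translation.

**Proposition 1** *Let $H$ be a patch of $x_1^\rho+\dots+x_n^\rho-1$, and let $t\in\mathbb R^n_{++}$ be arbitrary. If $\rho=1/T$ for a positive integer $T$, then $s(H,t)>T^{n-1}$. If $\rho>0$ is irrational, then $s(H,t)=\infty$.*

On a finite data set a classifier has to follow the boundary only approximately. In the worst case this freedom saves nothing.

**Theorem 3** *Let $H$ be a boundary patch of $f$, and let $t\in\mathbb R^n_{++}$. For every positive integer $l<s(H,t)$ there are at most $2(n+1)l$ points in $U$, labelled by the sign of $f$, that no signomial in $x+t$ with at most $l$ terms separates. Conversely, if $s(H,t)<\infty$, then a signomial in $x+t$ with $s(H,t)$ terms has the same sign as $f$ near some point of $H$.*

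In particular, when $s(H,t)=\infty$, the number of terms needed after the translation can be linear in the number of observations.

### 2.3 Motivation and Significance

These results show that the origin is part of a signomial model. After almost every translation, fractional and negative exponents save no terms at all in describing a given boundary exactly. The best description is then a polynomial supported on a lower set. Such polynomials are the *well-formulated* models of regression analysis, whose invariance under translation is classical [14].

Theorem 1 belongs to functional transcendence. That an unexpected common hypersurface must be special follows from Ax's theorem [1]. The uniform versions of that theorem [3, 8, 16] can be used to obtain some degree bound in terms of $n$, $k$ and $l$. Our proof follows the differential method of [1, 3]. It identifies the exceptional family and gives an explicit, singly exponential bound that does not involve $n$. Corollary 2 carries the degree bounds of [2, 9], with a larger constant, from equal polynomials to polynomials that merely share a factor.

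The determinant computation in Theorem 2 adapts the cone-closed basis argument of Forbes, Ghosh and Saxena [5]. Theorem 3 uses the theory of Hausdorff limits in o-minimal structures [4, 12].

## 3 Common Zeros of Translated Signomials

In this section we lift $H$ to a space in which the terms of $f$ and $g$ are coordinates. We enclose the lift in a variety of bounded degree, and then read off the theorem from the multiplicative relations on that variety.

### 3.1 Standard Tools

The first lemma is due to Hajós [6].

**Lemma 1** *A nonzero linear combination of $k$ distinct powers of one variable $y$ vanishes to order at most $k-1$ at any $y_0\neq0$. If a sequence of such combinations, with fixed exponents, has $N$ distinct zeros tending to $y_0$, then $N\le k-1$.*

**Proof** Applying $y\,d/dy$ repeatedly at $y_0$ gives a Vandermonde system, which proves the first claim. For the second, normalize the coefficient vectors, pass to a convergent subsequence and apply Hurwitz's theorem. QED.

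**Lemma 2** *Let $\phi_0,\phi_1,\dots,\phi_N$ be rational functions on an irreducible complex variety, with $\phi_1,\dots,\phi_N$ nonzero. If $\sum_{i\ge1} u_i\,d\log\phi_i=d\phi_0$ with $u\in\mathbb C^N$, then $\phi_0$ is constant, and $u$ is a complex combination of integer vectors $u'$ for which $\prod\phi_i^{u'_i}$ is constant.*

**Proof** Take residues along the prime divisors of a smooth projective model. They give the integer linear equations $\sum u_i\operatorname{ord}\phi_i=0$. Each integer solution defines a function without zeros or poles, which is constant. QED.

The next lemma is a standard use of multiplier ideals [10].

**Lemma 3** *Let $V\subset\mathbb C^N$ be an irreducible component, of codimension $c$, of the zero set of some polynomials of degree at most $e$. Then $\deg V\le e^c$. Moreover, there are $c$ polynomials of degree at most $ce$ that vanish on $V$ and have independent differentials at a general point of $V$.*

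**Proof** The first claim is Bézout's inequality, applied to $c$ general linear combinations of the equations.

Let $\mathfrak a$ be the ideal sheaf on $\mathbb P^N$ generated by the homogenizations of degree $e$. Let $\gamma$ be its log canonical threshold at the generic point of $V$. Blowing up $V$ shows that $\gamma\le c$. At the threshold the multiplier ideal $\mathcal J=\mathcal J(\mathfrak a^\gamma)$ is radical and nontrivial at that point, so there it is the ideal of $V$.

Nadel's theorem [10, Section 9.4] gives $H^i(\mathbb P^N,\mathcal J(d))=0$ whenever $i>0$ and $d+N+1>\gamma e$. Hence $H^i(\mathbb P^N,\mathcal J(ce-i))=0$ for all $i>0$. By Castelnuovo–Mumford regularity, $\mathcal J(ce)$ is globally generated. Its sections include the required polynomials. QED.

We also use the following *monodromy principle*. Suppose that the members of a minimal linearly dependent family of analytic germs are each multiplied by a constant when continued along a loop. Then the constants are equal, since otherwise one member could be eliminated from the relation.

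### 3.2 An Enclosing Variety of Bounded Degree

Assume the hypotheses of Theorem 1. Both signomials have zeros, so $r=k+l\ge4$. List the terms of $f(x)$ and then those of $g(x+t)$ as

$$\varphi_i(x)=w_i\,x^{\alpha_i}(x+t)^{\beta_i},\qquad i=1,\dots,r,$$

where $\beta_i=0$ for $i\le k$ and $\alpha_i=0$ for $i>k$.

Let $\mathcal U\subset\mathbb C^{n+r}$ be the set of $(x,z)$ with all $x_j$, $x_j+t_j$ and $z_i$ nonzero. Let $\mathcal L\subset\mathcal U$ be the graph of $\varphi$ over $\Omega$, and let $\Gamma$ be the part of $\mathcal L$ over $H$. Since $\Gamma$ is a connected complex manifold, its Zariski closure is irreducible. On $\Gamma$ we have

$$\sum_{i\le k}z_i=0,\qquad\sum_{i>k}z_i=0.\tag{2}$$

The closed forms

$$\omega_i=d\log z_i-\alpha_i\cdot d\log x-\beta_i\cdot d\log(x+t)$$

vanish on $\mathcal L$. For $u\in\mathbb C^r$ write $\omega_u=\sum u_i\omega_i$. For an irreducible variety $V\supset\Gamma$, put $\Lambda(V)=\{u:\omega_u|_V=0\}$. We call $V$ *dominant* if its projection to the $x$-space is dense. Finally, let $Z_e$ be the common zero set of all polynomials of degree at most $e$ that vanish on $\Gamma$.

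**Lemma 4** *Let $V\supset\Gamma$ be an irreducible component of $Z_e$ of codimension $c$. If $V\subset Z_{c(ce+1)}$, then $\dim\Lambda(V)\ge c-1$.*

**Proof** Take $P_1,\dots,P_c$ from Lemma 3. On $\mathcal U$ we use the frame formed by the vector fields $z_i\partial_{z_i}$ and

$$X_j=x_j(x_j+t_j)\,\partial_{x_j}+\sum_i\big(\alpha_{ij}(x_j+t_j)+\beta_{ij}x_j\big)z_i\partial_{z_i}.$$

The $X_j$ span the common kernel of the $\omega_i$. In this frame the Jacobian of $P$ is a matrix $[A\ A']$, where $A=(X_jP_h)$ has $n$ columns. Its entries have degree at most $ce+1$. By hypothesis, therefore, a minor that vanishes on $\Gamma$ also vanishes on $V$.

Along $\Gamma$, the kernel of $A$ contains the $(n-1)$-dimensional tangent space of $\Gamma$. Hence $A$ has rank at most 1 on $V$. Moreover, there is a point $o\in\Gamma$ at which both $A$ and $[A\ A']$ attain their largest ranks on $V$. Near $o$, the variety $V$ is the manifold $P=0$, and $A$ has constant rank on it.

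Consider the map $\Phi=(\log(z_i/\varphi_i(x)))_i$ on $V$ near $o$. Its differential is $(\omega_i)_i$, whose kernel on $V$ has the constant dimension $n-\operatorname{rank}A\ge n-1$. So $\Phi$ is locally a submersion onto a manifold $Y\subset\mathbb C^r$ with

$$\dim Y\le(n+r-c)-(n-1)=r-c+1.$$

The annihilator of $T_0Y$ thus has dimension at least $c-1$. Let $u$ belong to it. Since $\Phi=0$ on $\Gamma$, the form $\omega_u$ vanishes on the tangent space of $V$ at every point of $\Gamma$ near $o$.

Append the row $(0,u)$ to $[A\ A']$. The minors of order $c+1$ vanish on $\Gamma$ and have degree at most $c(ce+1)$. They therefore vanish on $V$, which means that $u\in\Lambda(V)$. QED.

**Proposition 2** *Let $\delta=r^{3r^2}$. There is an irreducible variety $V\supset\Gamma$ of degree at most $\delta$, satisfying (2), such that either $V$ is not dominant or $\dim\Lambda(V)\ge\operatorname{codim}V-1$.*

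**Proof** Put $e_i=r^{3i}$, and consider the components of $Z_{e_i}$ that contain $\Gamma$. They satisfy (2), so their codimensions are at least 2. They contain $\Gamma$, so their codimensions are at most $r+1$.

Suppose that at stage $i$ none of them has the required alternative. Then each is dominant, so its codimension $c$ is at most $r$ and $c(ce_i+1)\le e_{i+1}$. By Lemma 4, none is contained in $Z_{e_{i+1}}$. The least codimension therefore increases at the next stage.

A variety of codimension $r+1$ is not dominant, so we succeed at some stage $i\le r-1$. By Lemma 3, the degree is at most $e_{r-1}^{\,r+1}\le\delta$. QED.

### 3.3 Multiplicative Relations

Let $V$ be as in Proposition 2, with codimension $c$, and suppose that it is dominant. Let $E$ be the space of $u\in\mathbb C^r$ for which

$$u\cdot d\log z=a(u)\cdot d\log x+b(u)\cdot d\log(x+t)\quad\text{on }V\tag{3}$$

for some $a(u),b(u)\in\mathbb C^n$. By dominance these vectors are unique. By Lemma 2, the space $E$ and the linear maps $a,b$ are defined over $\mathbb Q$. Also $E\supset\Lambda(V)\neq0$.

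**Lemma 5** *The space $E$ has a basis of vectors $u$ for which $(u,a(u),b(u))$ is an integer vector of $\ell_1$-norm at most $\delta^{2r}$.*

**Proof** We first reduce to a curve. Choose a smooth point $o\in V\cap\mathcal U$ at which the projection to $x$ is a submersion, and a tangent vector $\tau$ at $o$. Make the choice so that an integer combination of the $r+2n$ logarithmic differentials in (3) vanishes on $\tau$ only if it vanishes on $V$. This is possible because there are countably many combinations.

In the $z$-space, take a $c$-dimensional complement to the tangent space of the fiber of $V$ at $o$. Together with $\tau$ it spans an affine space through $o$ that meets $V$ transversally there. The intersection has a component $C$ through $o$. This is a curve of degree at most $\delta$, tangent to $\tau$ and lying over a line in the $x$-space. By Lemma 2, the logarithmic relations on $C$ are exactly those on $V$. In particular, the $2n$ affine functions $x_j$ and $x_j+t_j$ are nonconstant on the line and have distinct zeros. Let $\Sigma$ consist of these zeros and $\infty$.

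Let $\pi$ be the map from the smooth projective model of $C$ to the projective line. It has degree $\kappa\le\delta$, and ramification indices $\epsilon_P\le\delta$. Each $z_i$ has at most $\delta$ zeros and at most $\delta$ poles on the model, counted with multiplicity.

A rational vector $u$ lies in $E$ exactly when the divisor of $z^u$ is the pullback of a rational divisor supported on $\Sigma$. This amounts to the equations

$$\operatorname{ord}_Pz^u=0\quad(\pi P\notin\Sigma),\qquad\epsilon_{P'}\operatorname{ord}_Pz^u=\epsilon_P\operatorname{ord}_{P'}z^u\quad(\pi P=\pi P'\in\Sigma).$$

Their coefficients are integers of size at most $2\delta^2$, and their rank is at most $r-1$. Cramer's rule gives an integer basis with $\|u\|_1\le r!\,(2\delta^2)^{r-1}$.

The orders of $z^u$ above the zero of $x_j$ add up to $\kappa a_j(u)$, and similarly for $b_j(u)$. Hence $\kappa(a(u),b(u))$ is an integer vector of norm at most $2\delta\|u\|_1$. Replacing $u$ by $\kappa u$, we obtain total norm at most $3\delta\,r!\,(2\delta^2)^{r-1}\le\delta^{2r}$. QED.

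**Proof of Theorem 1** Take $V$ from Proposition 2. If it is not dominant, the closure of its projection is a hypersurface of degree at most $\delta$ containing $H$, and (a) holds.

Assume that $V$ is dominant, and put $m=\dim E$. For the $m$ basis vectors of Lemma 5, the functions

$$M_u=z^ux^{-a(u)}(x+t)^{-b(u)}$$

are constant on $V$. Their joint level set $B\subset\mathcal U$ containing $V\cap\mathcal U$ is smooth of codimension $m$. Therefore $c-1\le\dim\Lambda(V)\le m\le c$. Define on $E$ the linear map

$$\Psi(u)=\Big(a(u)-\sum u_i\alpha_i,\ \ b(u)-\sum u_i\beta_i\Big).$$

On $V$ we have $\omega_u=\Psi(u)\cdot(d\log x,\,d\log(x+t))$. So $\ker\Psi=\Lambda(V)$, and the form on the right vanishes on $H$ for every $u\in E$.

*Case 1: $\Psi=0$.* Write $M_u=M'_uM''_u$, where

$$M'_u=x^{-a(u)}\prod_{i\le k}z_i^{u_i},\qquad M''_u=(x+t)^{-b(u)}\prod_{i>k}z_i^{u_i}.$$

Both factors are constant on $\mathcal L$, because $\Psi(u)=0$. Let $B'\subset B$ be the joint level set of all these factors that contains $\mathcal L$. It is the fiber product, over the $x$-space, of a level set $B_f$ in the variables $(x,z_1,\dots,z_k)$ and a level set $B_g$ in the variables $(x,z_{k+1},\dots,z_r)$. Both are smooth and equidimensional, and both project submersively to the $x$-space.

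Let $V'$ be a component of $V\cap B'$ containing $\Gamma$. Since $V\cap\mathcal U$ has codimension at most 1 in the smooth variety $B$, we have $\dim V'\ge\dim B'-1$.

On the other hand, $V'$ projects into the components of $B_f$ and $B_g$ that contain the images of $\mathcal L$. The two sums in (2) do not vanish identically on these components, since on $\mathcal L$ they equal $f(x)$ and $g(x+t)$. Over a general $x$, the equations (2) thus lower the dimension of each of the two fibers by one. If $V'$ were dominant, we would get $\dim V'\le\dim B'-2$.

So $V'$ is not dominant. It is a component of the subset of $V\cap\mathcal U$ cut out by the $m\le r$ equations $M'_u=\text{const}$. After denominators are cleared, each has degree at most $\delta^{2r}$. By Bézout's inequality, $H$ lies in a hypersurface of degree at most $\delta^{2r^2+1}\le r^{7r^4}$. This is (a).

*Case 2: $\Psi\ne0$.* Then $m=c$, the map $\Psi$ has rank one, and $V\cap\mathcal U$ is a connected component of $B$. Write $\Psi(u)=(\nu\cdot u)(a_0,b_0)$ with $\nu\in\mathbb C^r$ and $(a_0,b_0)\neq0$. Choose the constant in

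$$\psi(x)=a_0\cdot\log x+b_0\cdot\log(x+t)-\text{const}$$

so that $\psi=0$ on $H$.

The graph $z_i=\varphi_i(x)e^{\nu_i\psi(x)}$ over $\Omega$ contains $\Gamma$, and every $M_u$ is constant on it. Hence it lies in $V$. Substitute it into the first equation of (2), and collect the terms with equal $\nu_i$. This gives an identity on all of $\Omega$,

$$\sum_\eta f_\eta(x)\,(x+t)^{\eta b_0}=0,\tag{4}$$

where $\eta$ runs over the distinct values among $\nu_1,\dots,\nu_k$, and the $f_\eta$ are signomials with $k$ terms in total.

Suppose that $b_0\ne0$. Pass to a minimal linearly dependent family of summands in (4), absorbing the coefficients of its relation into the $f_\eta$. The family has at least two members, so each $f_\eta$ in it has at most $k-1$ terms. Continue the relation to a neighborhood of $x=-t$, where the $f_\eta$ are holomorphic.

The monodromy principle, applied to loops around $x_j=-t_j$, shows that $(\eta-\eta')b_0\in\mathbb Z^n$ for any two members. So $b_0=\mu q$ with $q$ a primitive integer vector. After division by one power of $x+t$, the relation reads $\sum_\eta f_\eta(x)(x+t)^{N_\eta q}=0$ with distinct integers $N_\eta$.

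By Lemma 1, the order of $f_\eta$ along $x_j=-t_j$ lies between $0$ and $k-2$. Two summands must have the same order along this hyperplane. Hence $|q_j|\le k-2$ for every $j$.

If $b_0=0$, take $q=0$. Exchanging the roles of $x$ and $x+t$ gives $a_0=\lambda p$ with $\|p\|_\infty\le l-2$. This is (b). QED.

**Proof of Corollary 1** Suppose that $s(H,t)<\infty$. Apply Theorem 1 to the complexification of a small piece of $H$. Then take the real or imaginary part of the polynomial, or of the identity $\lambda p\cdot\log x+\mu q\cdot\log(x+t)=\text{const}$.

Conversely, a polynomial in $x$ is a polynomial in $y=x+t$. In the other alternative, if $\lambda p=0$, then a monomial in $y$ is constant on $H$. If $\lambda p\ne0$, then $(y-t)^p$ is a constant multiple of $y^{-\mu q/\lambda}$ on $H$, and clearing denominators gives a signomial in $y$. QED.

**Proof of Corollary 2** Let $R$ be an irreducible common factor, which we may assume is not linear. Apply Theorem 1 to a small smooth piece of $R=0$. In case (a) we are done.

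In case (b), Lemma 2 gives an identity $\prod_j\phi_j(x_j)=\text{const}$ on $R=0$. Here $\phi_j=x_j^{a_j}(x_j+t_j)^{b_j}$ with integer exponents, not all zero. The polynomial $R$ involves only variables for which $\phi_j$ is nonconstant. There are at least two such variables, since $R$ is not linear.

Take two of them, $x_i$ and $x_j$, and give the other variables general values. Let $x_i$ tend, through general values, to a zero or a pole of $\phi_i$ on the projective line. The $\deg_{x_j}R$ distinct roots in $x_j$ then satisfy $\phi_j(x_j)\to\infty$ or $\phi_j(x_j)\to0$, respectively. Make the choice for which this limit differs from $\phi_j(\infty)$. Along a subsequence, every root then tends to $0$ or to $-t_j$.

By Lemma 1, applied to $g$ and to $f$, at most $l-1$ roots tend to $0$ and at most $k-1$ tend to $-t_j$. Hence $\deg_{x_j}R\le k+l-2$. QED.

## 4 The Cost of a Translation

### 4.1 Counting Terms on the Boundary

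**Proof of Theorem 2** If the exponents of $P(x)$ lie in a lower set, so do those of $P(y-t)$. Hence $s(H,t)\le\sigma(H)$.

Suppose first that $H$ is not algebraic and that $s(H,t)<\infty$. By Corollary 1, a nonzero form

$$\vartheta=\sum_j\vartheta_j(x_j)\,dx_j,\qquad\vartheta_j=\frac{\lambda p_j}{x_j}+\frac{\mu q_j}{x_j+t_j},$$

vanishes on $H$. As $H$ is not algebraic, $\mu q\ne0$ and at least two of the $\vartheta_j$ are nonzero.

Let $\vartheta'$ be the corresponding form for another $t'$ with $s(H,t')<\infty$. Then $\vartheta_i\vartheta'_j=\vartheta_j\vartheta'_i$ on $H$, and therefore identically. Separating variables shows that $\vartheta'$ is a constant multiple of $\vartheta$. Comparing poles gives $t'_j=t_j$ whenever $q_j\neq0$. So all translations with $s(H,t)<\infty$ lie in one hyperplane.

Now suppose that $H$ is algebraic. We claim that $s(H,t)$ is always attained with rational exponents. Let $X$ be the smooth part of the complex Zariski closure of $H$, with the hyperplanes $x_j=-t_j$ removed. If some $(x+t)^q$ with $0\ne q\in\mathbb Z^n$ is constant on $X$, then $s(H,t)=2$ and the claim is clear.

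Otherwise, the vectors of winding numbers of $x+t$ along loops in $X$ span $\mathbb Q^n$. Indeed, an integer vector $q$ orthogonal to all of them would give a function $(x+t)^q$ without zeros or poles on a smooth projective model. The terms of an optimal $g$ form a minimal dependent family on $H$. By the monodromy principle, the differences of its exponents have integer products with all winding vectors. They are therefore rational, and dividing $g$ by one of its monomials proves the claim.

It remains to fix one of the countably many sets $D\subset\mathbb Q^n$ of size $l<\sigma(H)$, and to show that the functions $(x+t)^\beta$, $\beta\in D$, are independent on $H$ for almost every $t$.

Order $\mathbb Z_+^n$ by a graded monomial order. Select greedily a basis of $\mathbb R^D$ from the functions $\beta\mapsto\beta^\gamma$. The selected indices form a lower set $S_0$ of size $l$: they are the standard monomials of the ideal of $D$. The functions $\binom\beta\gamma=\prod_j\binom{\beta_j}{\gamma_j}$ are related to the monomials by a triangular change of basis, so they give the same greedy selection.

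Since $l<\sigma(H)$, there are points $x^1,\dots,x^l\in H$ with $\det((x^i)^\gamma)_{i,\gamma\in S_0}\ne0$. Put $\varepsilon_j=1/t_j$. For small $\varepsilon$, the binomial series and the Cauchy–Binet formula give

$$\det\big(t^{-\beta}(x^i+t)^\beta\big)_{i,\beta\in D}=\sum_{|S|=l}\det\big((x^i)^\gamma\big)_{i,\gamma\in S}\ \det\Big(\tbinom\beta\gamma\Big)_{\gamma\in S,\beta\in D}\ \varepsilon^{\sum_{\gamma\in S}\gamma}.$$

Suppose that $S\ne S_0$ and that the second determinant is nonzero. By the greedy property, the sorted elements of $S$ are termwise at least those of $S_0$, with one strict inequality. So the exponent $\sum_{\gamma\in S_0}\gamma$ occurs only once, and its coefficient is nonzero. The left side is thus a nonzero analytic function of $t\in\mathbb R^n_{++}$, and its zero set has measure zero. QED.

**Proof of Corollary 3** Put $\xi_j=x_j^{1/T}$. Then $x_1\cdots x_nf(x)$ is a polynomial in $\xi$ of degree at most $2T$ in each variable. Multiply together its $T^n$ conjugates under $\xi_j\mapsto\zeta_j\xi_j$, where $\zeta_j^T=1$. The product is a polynomial in $x$ of degree at most $2T^n$ in each variable, and it vanishes on $H$. This gives the upper bound.

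For (1), let $e=T-1$ and $\tilde f(\xi)=(\xi_2\cdots\xi_n)^ef$. This polynomial is irreducible, since it defines a Fermat hypersurface in the coordinates $\xi_1,\xi_2^{-1},\dots,\xi_n^{-1}$ and is divisible by no $\xi_j$. Its $T^n$ conjugates are pairwise nonproportional, because $\gcd(e,T)=1$. Hence their product $R(x)$ divides every polynomial in $x$ that vanishes on $H$.

The polynomial $R$ has degree $N=eT^{n-1}$ in each variable, and its leading monomial is $(x_1\cdots x_n)^N$. The leading monomial of any nonzero multiple of $R$ is divisible by this one. So $\sigma(H)=(N+1)^n$, and Theorem 2 applies. QED.

**Proof of Proposition 1** Suppose that $g(x+t)$ vanishes on $H$. It then vanishes on the whole zero set of $\sum x_j^\rho-1$ in $\mathbb R^n_{++}$, which is a connected analytic manifold. It is also holomorphic near $(0,\dots,0,1)$. Continuing around $x_j=0$ for $j<n$, we find that it vanishes at

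$$x_n=\Big(1-\sum_{j<n}e^{2\pi i\rho m_j}x_j^\rho\Big)^{1/\rho},\qquad m\in\mathbb Z^{n-1},$$

for all small positive $x_1,\dots,x_{n-1}$.

For general values of these variables, $g(x+t)$ is not identically zero in $x_n$. The formula then gives $T^{n-1}$ distinct zeros if $\rho=1/T$, and infinitely many if $\rho$ is irrational. They tend to 1 as $x_1,\dots,x_{n-1}\to0$. Now apply Lemma 1. QED.

### 4.2 Counting Terms on Finite Data Sets

In the coordinates $v=\log(x+t)$, a signomial is a sum of exponentials $e^{\beta\cdot v}$. When exponents collide, such sums can converge to an *exponential polynomial* $\sum_iP_i(v)e^{\beta_i\cdot v}$, where the $P_i$ are polynomials and the distinct $\beta_i$ are called its *frequencies*. We first show that these limits save no terms.

**Lemma 6** *Let $H$ be a boundary patch with $s(H,t)\ge3$. If a nonzero real exponential polynomial with at most $l$ frequencies vanishes on $\log(H+t)$, then $s(H,t)\le l$.*

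**Proof** Replace $H$ by a small connected complexification. Let $\varphi$ list the $k$ terms of $f$, followed by the functions $(x+t)^{\beta_i}$, and define the forms $\omega_i$ as before. Let $V$ be the Zariski closure of the lift $(x,\varphi(x))$ of $H$. Let $\hat V$ be the Zariski closure of the lift $(x,\varphi(x),\log(x+t))$, with last coordinates $v$.

It suffices to prove that $\hat V=V\times\mathbb C^n$. In that case the coefficient of each monomial in $v$ in the relation $\sum P_i(v)z_{k+i}=0$ vanishes on $V$. One such coefficient is the desired signomial.

On $V$ consider the forms $\omega_i$. On $\hat V$ consider these together with $\chi_j=dv_j-d\log(x_j+t_j)$. Let $W$ be either variety. At a point of the lift that is smooth in $W$, the common kernel of the forms is exactly the tangent space of the lift, because $\sum_{i\le k}z_i=0$ on $W$ and $df\neq0$. Such points are Zariski dense. So the forms span a space of dimension $\dim W-(n-1)$ over $\mathbb C(W)$.

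Choose a basis $\eta_1,\eta_2,\dots$ among the forms, and write any other one as $\sum\phi_i\eta_i$. All the forms are closed, so $\sum d\phi_i\wedge\eta_i=0$. By Cartan's lemma, each $d\phi_i$ lies in the span of the $\eta_i$. Thus $\phi_i$ is constant on the lift, and hence on $W$. The span of the forms over $\mathbb C$ therefore also has dimension $\dim W-(n-1)$.

Finally, suppose that $\sum q_j\chi_j=\omega_u$ on $\hat V$ with constant $q$ and $u$. By Lemma 2, $q\cdot v$ is constant. Since $s(H,t)\ge3$, the real and imaginary parts of $q$ must vanish. Hence $\dim\hat V=\dim V+n$, as required. QED.

**Lemma 7** *Let $g_1,g_2,\dots$ be nonzero real sums of at most $l$ exponentials. There are a subsequence and finitely many nonzero real exponential polynomials, each with at most $l$ frequencies, with the following property. Every point at which none of them vanishes has a neighborhood on which $g_m$ has no zero, for all large $m$ in the subsequence.*

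**Proof** Pass to a subsequence along which the number of terms is constant, and each difference of two exponents converges or tends to infinity in norm. Group the terms accordingly:

$$g_m=\sum_\kappa e^{L_{\kappa m}(v)}h_{\kappa m}(v).$$

Here the $L_{\kappa m}$ are affine, the gradients of different groups drift apart, and each $h_{\kappa m}$ has convergent exponents.

Fix a group with $N$ exponents $\beta_i^m\to\beta_i$, and write $h_m$ for its function. It is annihilated by $\prod_{i=1}^N(\partial_{j_i}-\beta^m_{ij_i})$ for every choice of $j_1,\dots,j_N$. Taking all $j_i$ equal gives an ordinary differential equation in each variable. The common solutions of these equations are determined by the derivatives $\partial^\gamma h(0)$ with all $\gamma_j<N$, and they depend continuously on these derivatives and on the equations.

Use the constant term of $L_{\kappa m}$ to make this vector of derivatives a unit vector. Along a subsequence, $h_m$ then converges locally uniformly, with its derivatives, to a function $h_\kappa\ne0$ annihilated by the limiting operators. Those with all $j_i$ equal show that $h_\kappa$ is an exponential polynomial. If $\beta$ differs from every $\beta_i$, choose $j_i$ with $\beta_{j_i}\ne\beta_{ij_i}$. The resulting operator is injective on functions $P(v)e^{\beta\cdot v}$, so $\beta$ is not a frequency of $h_\kappa$.

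Along a further subsequence, each $L_{\kappa m}-L_{\kappa'm}$, divided by the norm of its coefficient vector, converges to a nonzero affine function $L_{\kappa\kappa'}$. These norms tend to infinity. Near a point at which no $h_\kappa$ and no $L_{\kappa\kappa'}$ vanishes, one group therefore dominates the others uniformly. An affine function is an exponential polynomial with one frequency, so the lemma follows. QED.

We use two published results. First, the real exponential field is o-minimal [15]. Second, suppose that a family of nonempty compact subsets of a compact box is definable in an o-minimal expansion of the real field, with $N$ parameters. Then its closure in the Hausdorff metric is a definable family with a parameter set of dimension at most $N$ [4, 12].

**Proof of Theorem 3** The case $l=1$ is trivial, so let $2\le l<s(H,t)$. After division by one of its terms, a signomial with at most $l$ terms is described by $N=(n+1)(l-1)$ parameters. Consider the nonempty zero sets in $\overline U$ of these signomials in $x+t$. Their Hausdorff limits form a definable family $\{Y_b\}$, whose parameter set has dimension at most $N$.

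By Lemma 7, each $Y_b$ lies in the zero sets of finitely many exponential polynomials in $\log(x+t)$ with at most $l$ frequencies. By Lemma 6, none of these vanishes on $H$. Hence $\dim(Y_b\cap H)\le n-2$.

Put $M=N+1$. The $M$-tuples of points of $H$ that lie in a common $Y_b$ form a definable set of dimension at most

$$N+M(n-2)<M(n-1)=\dim H^M .$$

Choose a tuple $(x^1,\dots,x^M)\in H^M$ outside this set. For a small enough radius, no zero set in our family meets all the balls of that radius centered at the $x^i$. Otherwise, as the radius tends to zero, a convergent subsequence of such zero sets would give a $Y_b$ containing every $x^i$.

In each ball choose one point with $f>0$ and one with $f<0$. A signomial that separates these $2M\le2(n+1)l$ points has a zero in every ball. It therefore has more than $l$ terms.

For the converse, let $g$ attain $s(H,t)$, and let $\beta_1$ be one of its exponents. Suppose that $\nabla g$ vanishes on $H+t$. Then so does $y_j\partial_jg-\beta_{1j}g$, which for a suitable $j$ is nonzero and has fewer terms. This is impossible, so $\nabla g\ne0$ at some point of $H+t$. Near the corresponding point of $H$, the quotient $g(x+t)/f(x)$ extends to a continuous function without zeros. Hence $g$ or $-g$ has the same sign as $f$ there. QED.

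## 5 Concluding Remarks

We have shown that a signomial boundary survives a translation of all coordinates only if it is algebraic or belongs to one explicit family. For almost every translation, its cheapest description is a well-formulated polynomial. The lower bounds concern exact separation of points that may lie very close to the boundary. They say nothing about data with a fixed margin or about test accuracy.

The degree bound in Theorem 1 is probably far from optimal, but it cannot be of smaller order than $kl$. For integers $a,b\ge2$ and $t=(1,1)$, consider the curve

$$x_2=x_1^{1/a}\big(2+(x_1+1)^{1/b}\big).$$

It has degree $ab$ in $x_2$. It satisfies $(x_2x_1^{-1/a}-2)^b=x_1+1$, which has $b+2$ terms. In $y=x+t$ it satisfies $(y_2-1)^a=(y_1-1)(2+y_1^{1/b})^a$, which has at most $3a+3$ terms. Alternative (b) fails, because on the complex curve both $x_2$ and $x_2+1$ have zeros away from $x_1\in\{0,-1\}$. For large $b$, the same curve shows that "almost every" cannot be dropped from Theorem 2.

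We do not know whether the true degree bound is polynomial in $k$ and $l$. It would also be useful to have an algorithm that chooses the origin together with the exponents, since a good choice can save almost all of the terms.
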